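# The ECM algorithm without unique conditional maxima: Guarantees from random priors and random data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The convergence theorem for the ECM algorithm assumes that every conditional maximization has a unique solution, and with three or more CM-steps this assumption cannot simply be deleted. We prove two results that do without it. Both hold simultaneously for all starting values and all ways of breaking ties, provided that the iterates stay in a compact set.

First, suppose that the CM-steps partition the parameter and that the expected complete-data score is Lipschitz. If a small random cubic is added to the log-likelihood, then with high probability the score exceeds a given tolerance at only polynomially many iterations. The number and sizes of the blocks are arbitrary, and the degree of the bound does not grow with the dimension.

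Secondly, suppose that the constraints, which may be nonlinear and overlapping, are space filling and of constant rank. If the sample contains enough continuous observations from an analytic model satisfying a linear independence condition, then no perturbation is needed: for almost every data set, the whole sequence converges to a stationary point of the likelihood.

*Some key words:* Conditional maximization; Coordinate ascent; EM algorithm; Incomplete data; Powell's example; Smoothed analysis; Space filling; Transversality.

## 1. INTRODUCTION

The ECM algorithm (Meng & Rubin, 1993) is a standard way of fitting incomplete-data models when the M-step of EM (Dempster, Laird & Rubin, 1977) is hard to carry out. It divides that step into several smaller maximizations. In nonlinear models these smaller problems can still be multimodal, and then little is known about what the algorithm does.

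We first fix notation. Let $L(\theta)$ be the observed-data log-likelihood, or log-posterior, on an open set $\Theta\subseteq R^d$. Let $Q(\theta\mid\phi)$ be the function produced by the E-step at $\phi$. It satisfies

$$L(\theta)-L(\phi)\ \ge\ Q(\theta\mid\phi)-Q(\phi\mid\phi). \tag{1·1}$$

Given constraint functions $G=\{g_1,\ldots,g_S\}$, an ECM sequence is any sequence such that, for $t\ge0$ and $s=1,\ldots,S$,

$$\theta^{(t+s/S)}\ \text{ maximizes }\ Q(\theta\mid\theta^{(t)})\ \text{ subject to }\ g_s(\theta)=g_s(\theta^{\{t+(s-1)/S\}}). \tag{1·2}$$

Theorem 3 of Meng & Rubin (1993) shows that all limit points are stationary for $L$. It assumes the regularity conditions of Wu (1983), a space-filling condition on $G$, and uniqueness of the conditional maxima. Those authors also remark that uniqueness can be traded for a tie-breaking rule or for continuity of derivatives. This is not so: Powell (1973) had shown that exact cyclic optimization over three coordinates can keep the gradient bounded away from zero.

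Later work has either retained some uniqueness or concavity, or changed the algorithm. Without missing data, Grippo & Sciandrone (2000) dispense with uniqueness for two blocks, and Tseng (2001) needs it in $S-2$ blocks. For surrogate functions, Razaviyayn, Hong & Luo (2013) need it in $S-1$ blocks. Guarantees are also available with a greedy choice of block (Chen et al., 2012) and, for blockwise concave objectives, with proximal terms or shrinking search regions (Xu & Yin, 2013; Lyu, 2020). Vaida (2005) and Noll (n.d.) study convergence of the iterates of EM. Wright (2015, § 3.1) notes that the cycle in Powell's first example is destroyed by small perturbations. That observation concerns one function, and it does not limit the time the algorithm might spend near a cycle. We know of no published iteration bound for the unmodified cyclic method with three or more blocks and a general nonconcave objective.

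Our first result gives such a bound, in the sense of smoothed analysis (Spielman & Teng, 2004). It assumes a partitioned parameter, Lipschitz derivatives and iterates in a compact set. A random cubic with coefficients of size $\sigma$ is added to $L$ as a log-prior, once, before the algorithm starts. The number of iterations at which the score exceeds $\varepsilon$, which is infinite in the worst case, is then with high probability polynomial in $d$, $1/\sigma$, $1/\varepsilon$, the Lipschitz constant and the range of $L$.

Our second result leaves the likelihood unchanged and allows general space-filling constraints of constant rank. Under analyticity and a linear independence condition, $(S+1)(2d+1)$ continuous observations supply enough randomness by themselves. With probability one, every ECM sequence that stays in a compact set converges to a stationary point.

Both proofs count equations. A CM-step that gains almost nothing starts and ends at points where the relevant derivatives almost vanish. If several such steps occur away from a stationary point, they satisfy more equations than they have unknowns. Showing that the surplus is positive leads to the second result. For a partition we find a surplus of $d-2$. This is large enough to offset the exponentially many places where the algorithm might be, and it leads to the first result.

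Balancing a union bound against the rank of a random linear system is the method used for discrete local search by Etscheid & Röglin (2017), Angel et al. (2017) and Boodaghians, Kulkarni & Mehta (2020). Cortild & Cartis (2026) give smoothed analyses of other continuous optimization methods. The second proof uses parametric transversality (Hirsch, 1976, Ch. 3) and a dimension count for analytic experiments in the manner of Sontag (2002).

Section 2 gives examples, § 3 the definitions and § 4 the theorems. Section 5 discusses a variant and the limits of the results.

## 2. MOTIVATING EXAMPLES

The first two examples show that not every source of randomness helps. The third is a model to which the earlier theorem does not apply and our Theorem 2 does. In the first two there are no missing data, so that $Q(\theta\mid\phi)=L(\theta)$, and coordinate indices are read modulo 3.

*Example 1: A linear perturbation is not enough.* Take Powell's function, with its sign reversed, its penalty doubled to make the level sets compact, and a linear term added:

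$$L(\theta)=\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1-2\sum_{k=1}^3(|\theta_k|-1)_+^2-v^{\mathrm T}\theta,\qquad \max_k|v_k|\le 0.01 .$$

Step $s$ updates $\theta_s$. If the other two coordinates sum to $v_s$, every value in $[-1,1]$ is a maximizer.

Put $u_0=\tfrac12$, and define $u_j$ for all integers $j$ by $u_{j-1}+u_j=v_{j+1}$. Then $u_{j+6}=u_j$ and $|u_j-(-1)^j/2|\le0.05$. Hence $\theta^{(t)}=(u_{3t-2},u_{3t-1},u_{3t})$ is an ECM sequence. Along it,

$$|\partial L/\partial\theta_2|=|u_{3t-2}+u_{3t}-v_2|>\tfrac12 .$$

Thus, for every small $v$, unfavourable tie-breaking keeps the score large for ever.

*Example 2: Random data and random starts are not always enough.* Take a sample from $N_3(\theta,I+11^{\mathrm T})$ with mean $\bar y$, and let

$$g_s(\theta)=e^{\theta_s+\theta_{s+1}}\big(\cos\{\pi(\theta_s-\theta_{s+1})\},\ \sin\{\pi(\theta_s-\theta_{s+1})\}\big)\qquad(s=1,2,3).$$

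Step $s$ fixes $\theta_s+\theta_{s+1}$, fixes $\theta_s-\theta_{s+1}$ modulo 2, and leaves $\theta_{s+2}$ free. The gradients of the $g_s$ have full rank, and $G$ is space filling everywhere.

Write $x=\theta-\bar y$. Maximizing over the free coordinate gives $x_{s+2}=(x_s+x_{s+1})/3$. What remains to be minimized is

$$(x_s+x_{s+1})^2/6+(x_s-x_{s+1})^2/2 .$$

Suppose that $(x_s,x_{s+1})=(2+e,1+e')$ with $0<e/2<e'<e<1$. The step then has the unique solution

$$(x_s,x_{s+1},x_{s+2})=(1+e,\ 2+e',\ 1+e''),\qquad e''=(e+e')/3 .$$

The pair $(e',e'')$ satisfies the same inequalities, and the successive values decrease to zero. Therefore, for every data set and an open set of starting values, $\theta^{(t)}\to\bar y+(2,1,1)$, which is not stationary.

Here $L$ is a strictly concave quadratic, every step increases it strictly, and ties occur only in the limit. The example thus contradicts both of the remarks mentioned in § 1, and also part (b) of Corollary 1 of Meng & Rubin (1993).

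*Example 3: Nonlinear regression with censoring.* Let the responses be independent $N(e^{x_i^{\mathrm T}\beta},\tau^{-1})$ variables, right-censored at a known value $c$, with covariates $x_i$ drawn independently from a density on $R^m$. A natural ECM updates $\beta_1,\ldots,\beta_m,\tau$ in turn.

The step for $\tau$ is strictly concave, but the others need not have unique solutions. For instance, with $m=1$, two responses equal to 4 at $x=\pm1$ give the criterion $(4-e^{\beta})^2+(4-e^{-\beta})^2$, which has two minimizers. We return to this model in § 4.

## 3. FORMAL DEFINITIONS

Throughout, $L$ is continuously differentiable, $Q$ and its gradient $D^{10}Q$ in the first argument are jointly continuous, and (1·1) holds. Since (1·1) is an equality at $\theta=\phi$,

$$\nabla L(\theta)=D^{10}Q(\theta\mid\theta). \tag{3·1}$$

We write $\partial_k$ for differentiation with respect to the $k$th coordinate of $\theta$, and $\|\cdot\|$ for the maximum norm.

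An ECM sequence *lies in* $K$ if all the points $\theta^{(t+s/S)}$ belong to $K$. It is *confined* if it lies in some compact subset of $\Theta$. By (1·1), $L(\theta^{(t+s/S)})\ge L(\theta^{(t)})$, so every sequence is confined when the upper level sets of $L$ are compact, as Wu (1983) assumes.

For the first theorem, $G$ is a *partition*. This means that the coordinates are divided into $S$ blocks, and step $s$ frees block $s$ and fixes the rest. Let $L_0$ and $Q_0$ be the functions for the original model.

Fix a compact $K\subset\Theta$, with units chosen so that $K\subseteq[-1,1]^d$. Fix $r\in(0,1]$ such that the closed $r$-neighbourhood $K_r$ of $K$ is contained in $\Theta$. We assume that, on $K_r\times K_r$,

$$\|D^{10}Q_0(\theta\mid\phi)-D^{10}Q_0(\theta'\mid\phi')\|\le M_0\max(\|\theta-\theta'\|,\|\phi-\phi'\|). \tag{3·2}$$

*Definition 1.* The *$\sigma$-perturbed model* has $L=L_0+p$ and $Q(\theta\mid\phi)=Q_0(\theta\mid\phi)+p(\theta)$, where on a neighbourhood of $K_r$

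$$p(\theta)=\sum_k(a_k\theta_k+b_k\theta_k^2)+\sum_{k<l}c_{kl}\theta_k\theta_l+\sum_{k\ne l}e_{kl}\theta_k^2\theta_l .$$

The coefficients are independent and uniform on $[-\sigma,\sigma]$, and we set $c_{lk}=c_{kl}$. Elsewhere $p$ may be any continuously differentiable extension.

The freedom in the extension can be used to keep the iterates in $K$. For example, let $K=\{L_0\ge c-1\}$. If $\sigma d^2$ is below an absolute constant, $p$ can be cut off so that $|p|\le\tfrac12$. Every sequence started in $\{L_0\ge c\}$ then lies in $K$.

Differentiation gives

$$\partial_kp=a_k+2b_k\theta_k+\sum_{l\ne k}(c_{kl}\theta_l+2e_{kl}\theta_k\theta_l+e_{lk}\theta_l^2). \tag{3·3}$$

On $[-1,1]^d$ we have $|p|\le2\sigma d^2$ and $\|\nabla p\|\le4\sigma d$. On $[-2,2]^d$, $\nabla p$ has Lipschitz constant at most $13\sigma d$. Put

$$M=M_0+13\sigma d,\qquad \Delta_0=\max_KL_0-\min_KL_0,\qquad \Delta=\Delta_0+4\sigma d^2 .$$

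For every value of the coefficients, $Q$ satisfies (3·2) with constant $M$, and $L$ varies by at most $\Delta$ on $K$.

For the second theorem, $g_s:\Theta\to R^{d-m_s}$ is any twice continuously differentiable function whose derivative has full rank. Let $T_s(\theta)$ be the kernel of that derivative, which has dimension $m_s$.

*Definition 2.* The set $G$ is *space filling* if $\sum_sT_s(\theta)=R^d$ for all $\theta$. It has *constant rank* if, for each $I\subseteq\{1,\ldots,S\}$, the dimension $\rho(I)$ of $\sum_{s\in I}T_s(\theta)$ does not depend on $\theta$.

The first condition is (3·6) of Meng & Rubin (1993), written in terms of orthogonal complements. The second follows from it when $\sum m_s=d$. It also holds whenever the constraints are linear in some common parameterization, so overlapping blocks are allowed.

Let $\mathcal S_0$ be a set of steps, possibly empty, for which uniqueness is known. That is, for $s\in\mathcal S_0$, for all $\phi$ and for all data, $Q(\cdot\mid\phi)$ has at most one maximizer on each level set of $g_s$.

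*Definition 3.* A *path* is a list $x_0,\ldots,x_S$ in $\Theta$ with $g_s(x_s)=g_s(x_{s-1})$ for all $s$, and with $x_s=x_{s-1}$ for $s\in\mathcal S_0$. Its *vertices* $z_1=x_0,z_2,\ldots,z_k$ are its distinct points in order of first appearance. Put

$$I_j=\{s: z_j=x_{s-1}\text{ or }z_j=x_s\},\qquad V_j=\sum_{s\in I_j}T_s(z_j).$$

The path is *tied* if

$$Q(z_j\mid z_1)=Q(z_1\mid z_1)\quad(j\ge2),\qquad D^{10}Q(z_j\mid z_1)\perp V_j\quad(j\ge1). \tag{3·4}$$

The data are $u=(y_1,\ldots,y_n,w)$. The cases $y_i$ range over a connected open subset $\mathcal Y$ of a Euclidean space. The remaining data $w$, if there are any, range over an open set. Discrete features, such as the pattern of missingness, are held fixed. We assume that

$$Q(\theta\mid\phi)=\sum_{i=1}^nq(\theta\mid\phi;y_i)+\tilde Q(\theta\mid\phi;w), \tag{3·5}$$

where $q$ is real analytic and $\tilde Q$ is twice continuously differentiable, each jointly in all its arguments. For a fully observed case, $q$ is simply its log-likelihood.

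*Definition 4.* The cases *separate paths* if the following holds for every path. Whenever scalars $\lambda_j$ and vectors $\xi_j\in V_j$ make

$$\sum_{j=2}^k\lambda_j\{q(z_j\mid z_1;y)-q(z_1\mid z_1;y)\}+\sum_{j=1}^k\xi_j^{\mathrm T}D^{10}q(z_j\mid z_1;y) \tag{3·6}$$

constant in $y\in\mathcal Y$, all the $\lambda_j$ and $\xi_j$ are zero.

This condition resembles strong identifiability in mixture models (Chen, 1995). It can be checked without solving any maximization problem.

## 4. MAIN CONVERGENCE PROPERTIES

We begin with the bound on the number of iterations.

**THEOREM 1.** *Suppose that $G$ is a partition and that (3·2) holds. Let $\kappa>2$, $d>2\kappa/(\kappa-2)$, $\sigma>0$, $0<\varepsilon\le Mr$ and $0<\delta<1$. With probability at least $1-\delta$, every ECM sequence of the $\sigma$-perturbed model that lies in $K$ satisfies*

$$\#\{t\ge1:\|\nabla L(\theta^{(t)})\|\ge\varepsilon\}\ \le\ C_\kappa\,\frac{\Delta}{M}\left(\frac{M^6}{\sigma^4\varepsilon^2\delta^{1/d}}\right)^{\kappa}, \tag{4·1}$$

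*where $C_\kappa$ depends only on $\kappa$. In particular, one may take $\kappa=7$ for all $d\ge3$, and $\kappa=3$ for all $d\ge7$.*

*Proof.* Put $R=M^6/(\sigma^4\varepsilon^2)$. Since $\sigma\le M$ and $\varepsilon\le M$, we have $R\ge(M/\sigma)^2$ and $R\ge M/\varepsilon\ge1$. Fix $0<\eta\le\varepsilon/(8M)$, so that $\eta\le r$, and put $\ell=3+2\log(2/\eta)$.

Say that a sequence *stalls* at $t\ge1$ if

$$\|\nabla L(\theta^{(t)})\|\ge\varepsilon,\qquad L(\theta^{(t+1)})-L(\theta^{(t-1)})\le M\eta^2/2 .$$

We show that no sequence lying in $K$ ever stalls, outside an event of probability at most

$$(576R\ell^2)^d\,\eta^{d-2}. \tag{4·2}$$

(i) *A stall makes $4d$ derivatives small.* Write $\alpha,\beta,\gamma$ for $\theta^{(t-1)},\theta^{(t)},\theta^{(t+1)}$. For $s=0,\ldots,S$, let $x_s$ agree with $\beta$ in blocks $1,\ldots,s$ and with $\alpha$ elsewhere. Let $x'_s$ agree with $\gamma$ in blocks $1,\ldots,s$ and with $\beta$ elsewhere. These are the intermediate points of the two iterations.

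Let $s(k)$ be the block containing coordinate $k$. With $s=s(k)$, consider the four numbers

$$\partial_kQ(x_{s-1}\mid\alpha),\quad \partial_kQ(x_s\mid\alpha),\quad \partial_kQ(x'_{s-1}\mid\beta),\quad \partial_kQ(x'_s\mid\beta). \tag{4·3}$$

The second and fourth vanish by (1·2). The other two are at most $M\eta$ in absolute value. Otherwise, moving coordinate $k$ by $\eta$ in the favourable direction would raise $Q$ by more than $M\eta^2-M\eta^2/2$. The CM-step would gain at least as much, whereas by (1·1) no step of these two iterations gains more than $M\eta^2/2$.

(ii) *A stall contains two long moves.* The function

$$H(\theta)=L(\theta)-L(\alpha)-Q(\theta\mid\alpha)+Q(\alpha\mid\alpha)$$

is nonnegative by (1·1), and $H(\beta)\le M\eta^2/2$. By (3·1), its gradient has Lipschitz constant $2M$ on $K_r$. Moving coordinate $k$ of $\beta$ by $\eta$ in the direction of decrease gives

$$0\le H(\beta)-\eta|\partial_kH(\beta)|+M\eta^2 .$$

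Hence $\|\nabla L(\beta)-D^{10}Q(\beta\mid\alpha)\|\le2M\eta$.

Choose $k$ with $|\partial_kL(\beta)|\ge\varepsilon$, and let $s=s(k)$. Then

$$|\partial_kQ(\beta\mid\beta)|\ge\varepsilon,\qquad |\partial_kQ(\beta\mid\alpha)|\ge\varepsilon-2M\eta .$$

Compare these with the third and second numbers in (4·3), respectively. The Lipschitz bound shows that both $\|x'_{s-1}-\beta\|$ and $\|x_s-\beta\|$ are at least $\varepsilon/M-2\eta$. There are therefore coordinates $i,j$ with $s(i)<s<s(j)$ and

$$|\gamma_i-\beta_i|\ge\varepsilon/M-2\eta,\qquad|\beta_j-\alpha_j|\ge\varepsilon/M-2\eta .$$

(iii) *Reduction to a grid.* Round every coordinate of $\alpha,\beta,\gamma$ towards zero to a multiple of $\eta$. Each coordinate then takes one of at most $3/\eta$ values, and all the rounded points $x_s,x'_s$ lie in $K_r$. Keeping the same notation, we have

$$s(i)<s(j),\qquad|\gamma_i-\beta_i|\ge\frac{\varepsilon}{2M},\qquad|\beta_j-\alpha_j|\ge\frac{\varepsilon}{2M}, \tag{4·4}$$

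and each number in (4·3) is at most $2M\eta$ in absolute value.

Now fix a nonrandom grid configuration $(i,j,\alpha,\beta,\gamma)$ that satisfies (4·4) and has all its points $x_s,x_s'$ in $K_r$. Let $E_k$ be the event that the four numbers (4·3) for coordinate $k$ all lie in $[-2M\eta,2M\eta]$. Any stall implies $\bigcap_kE_k$ for one of these finitely many configurations.

(iv) *The probability of one configuration.* For $k\ne j$, define $k^*=j$ if $s(k)<s(j)$, and $k^*=i$ otherwise. In both cases $k^*$ lies outside block $s(k)$.

Coordinate $k^*$ has a single value $\zeta$ at the first two points in (4·3), and a single value $\zeta'$ at the last two. The pair $(\zeta,\zeta')$ is $(\alpha_j,\beta_j)$ if $k^*=j$, and $(\beta_i,\gamma_i)$ if $k^*=i$. Thus $|\zeta-\zeta'|\ge\varepsilon/(2M)$.

Assign to each $k\ne j$ the group of coefficients $(a_k,b_k,c_{kk^*},e_{kk^*})$, and assign to $j$ the group $(a_j,b_j)$. These groups are disjoint. By (3·3), the group of $k\neq j$ enters only $\partial_kp$ and $\partial_{k^*}p$, and the group of $j$ enters only $\partial_jp$.

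Condition on all unassigned coefficients. Reveal first the groups with $k\notin\{i,j\}$, then that of $i$, and then that of $j$. Since $k^*\in\{i,j\}$ and $i^*=j$, the event $E_k$ involves no group revealed after its own. It therefore suffices to bound the probability of each $E_k$ given the earlier groups, and to multiply.

For $k\ne j$, put

$$A=a_k+c_{kk^*}\zeta,\quad A'=a_k+c_{kk^*}\zeta',\quad B=b_k+e_{kk^*}\zeta,\quad B'=b_k+e_{kk^*}\zeta' .$$

The joint density of these four variables is at most

$$(2\sigma)^{-4}(\zeta-\zeta')^{-2}\le M^2/(4\sigma^4\varepsilon^2),$$

and $|B|,|B'|\le2\sigma\le2M$. The event $E_k$ confines each of

$$A+2B\alpha_k,\quad A+2B\beta_k,\quad A'+2B'\beta_k,\quad A'+2B'\gamma_k$$

to a specified interval of length $4M\eta$.

Write $h(x)=1/\max(1,|x|/\eta)$. Subtracting the first two expressions, and using $|B|\le2M$ when $\alpha_k=\beta_k$, confines $B$ to an interval of length $4Mh(\beta_k-\alpha_k)$. Given $B$, the variable $A$ is confined to an interval of length $4M\eta$. So $(A,B)$ lies in a set of area at most $16M^2\eta\,h(\beta_k-\alpha_k)$.

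The same reasoning applies to $(A',B')$. The conditional probability of $E_k$ is therefore at most

$$64R\eta^2\,h(\beta_k-\alpha_k)\,h(\gamma_k-\beta_k). \tag{4·5}$$

For $k=j$, use only the first two numbers in (4·3), with $(A,B)=(a_j,b_j)$. The conditional probability of $E_j$ is at most

$$(2\sigma)^{-2}\,16M^2\eta\,h(\beta_j-\alpha_j)\le4R\eta\,h(\beta_j-\alpha_j). \tag{4·6}$$

(v) *Summation.* For a fixed grid value $x$, the sum of $h(x-x')$ over grid values $x'$ is at most $1+2\sum_{1\le m\le2/\eta}m^{-1}\le\ell$. Hence the sum of (4·5) over $(\alpha_k,\beta_k,\gamma_k)$ is at most $192R\ell^2\eta$. The sum of (4·6) over $(\alpha_j,\beta_j,\gamma_j)$ is at most $36R\ell/\eta$.

Each factor involves only its own coordinate, so the sum over configurations factorizes. There are at most $d^2\le3^d$ pairs $(i,j)$. The total probability is thus at most

$$3^d\,(36R\ell/\eta)\,(192R\ell^2\eta)^{d-1},$$

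which is no greater than (4·2).

For integers $d>2\kappa/(\kappa-2)$, the difference $1-2/d-2/\kappa$ is bounded below by a positive number depending only on $\kappa$. There is therefore a constant $c_\kappa\ge8$ such that

$$576\,\ell^2\eta^{1-2/d}\le c_\kappa\eta^{2/\kappa}\qquad(0<\eta\le1).$$

Take $\eta=\{\delta^{1/d}/(c_\kappa R)\}^{\kappa/2}$. Then $\eta\le1/(8R)\le\varepsilon/(8M)$, as required, and (4·2) is at most $\delta$.

In the absence of stalls, each $t$ counted in (4·1) has $L(\theta^{(t+1)})-L(\theta^{(t-1)})>M\eta^2/2$. These differences are nonnegative for all $t$ and sum to at most $2\Delta$. The count is therefore at most $4\Delta/(M\eta^2)$, which is (4·1) with $C_\kappa=4c_\kappa^\kappa$. □

Letting $\delta$ and $\varepsilon$ tend to zero shows that, almost surely, all limit points of all sequences lying in $K$ are stationary. This is the conclusion of Meng & Rubin's theorem, obtained for the perturbed model without uniqueness.

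Part (ii) of the proof produces three distinct blocks, so no stall can occur when $S\le2$, even with $p=0$. The count is then at most $256M_0\Delta_0/\varepsilon^2$. This covers $d\le2$ and agrees with the two-block theorem of Grippo & Sciandrone (2000).

Because (4·1) is polynomial in $1/\sigma$, the perturbation can be made small enough to give a statement about the original score.

**COROLLARY 1.** *Let $G$, $Q_0$, $\kappa$, $d$ and $\delta$ be as in Theorem 1. Let $0<\varepsilon\le M_0r$ and $\sigma=\varepsilon/(4d)$. With probability at least $1-\delta$, every ECM sequence of the $\sigma$-perturbed model that lies in $K$ has $\|\nabla L_0(\theta^{(t)})\|<2\varepsilon$ for all $t\ge1$, with at most*

$$C'_\kappa\,\frac{\Delta_0+\varepsilon d}{M_0}\,\big\{d^4(M_0/\varepsilon)^6\delta^{-1/d}\big\}^\kappa$$

*exceptions, where $C'_\kappa$ depends only on $\kappa$.*

*Proof.* We have $\|\nabla p\|\le\varepsilon$ on $K$, $M_0\le M\le5M_0$ and $\Delta=\Delta_0+\varepsilon d$. Substitute these in (4·1). □

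We now turn to general constraints and the unperturbed likelihood. We need the following standard case of parametric transversality.

**LEMMA 1.** *Let $Z$ be a continuously differentiable submanifold of a Euclidean space, let $U\subseteq R^N$ be open, and let $F:Z\times U\to R^\nu$ be continuously differentiable. Call a solution of $F(z,u)=0$ regular if $\partial F/\partial u$ has rank $\nu$ there. Then, for almost every $u$:*

*(a) if $\nu>\dim Z$, there is no regular solution;*

*(b) if $\nu=\dim Z$, then $\partial F/\partial z$ is nonsingular at every regular solution.*

*Proof.* The regular solutions form a manifold of dimension $N+\dim Z-\nu$. In case (a), its projection onto $U$ has measure zero. In case (b), a nonzero null vector of $\partial F/\partial z$ gives a tangent vector that the projection annihilates. Then $u$ is a critical value of the projection, and such values form a null set by Sard's theorem. □

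**THEOREM 2.** *Suppose that $G$ is space filling and of constant rank, that (3·5) holds with $n\ge(S+1)(2d+1)$, and that the cases separate paths. Then, for Lebesgue almost every data set $u$, every confined ECM sequence converges to a stationary point of $L$. The observed information matrix at that point is nonsingular.*

*Proof.* (i) *Limits of iterations are tied paths.* Consider a confined sequence, and a subsequence along which $\theta^{(t+s/S)}\to x_s$ for $s=0,\ldots,S$. By continuity, $g_s(x_s)=g_s(x_{s-1})$. Since $L(\theta^{(t)})$ converges, (1·1) shows that the gain in $Q$ at each CM-step tends to zero. Hence $Q(x_s\mid x_0)=Q(x_0\mid x_0)$ for all $s$.

Let $x$ satisfy $g_s(x)=g_s(x_s)$. As in the proof of Theorem 2 of Meng & Rubin (1993), the full rank of $g_s$ provides points tending to $x$ that are feasible in (1·2) along the subsequence. Therefore $Q(x\mid x_0)\le Q(x_s\mid x_0)$.

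Both $x_{s-1}$ and $x_s$ thus maximize $Q(\cdot\mid x_0)$ on the same level set of $g_s$. They coincide if $s\in\mathcal S_0$, and at each of them the gradient is orthogonal to $T_s$. So $x_0,\ldots,x_S$ is a tied path.

(ii) *A tied path with several vertices is overdetermined.* There are finitely many patterns of coincidence among $x_0,\ldots,x_S$. Fix one, with $k\le S+1$ vertices. The pattern determines the sets $I_j$.

For $j\ge2$, let $s_j$ be the step at which $z_j$ first appears. Let $z_{\pi(j)}$ be the point from which that step starts, so that $\pi(j)<j$. The vector $z=(z_1,\ldots,z_k)$ lies in

$$Z=\{z\in\Theta^k: g_{s_j}(z_j)=g_{s_j}(z_{\pi(j)}),\ j=2,\ldots,k\}.$$

The derivative of these equations in $(z_2,\ldots,z_k)$ is block triangular, with diagonal blocks of full row rank. Hence $Z$ is a manifold of dimension $d+\sum_{j\ge2}m_{s_j}$.

By constant rank, (3·4) consists of $\nu=k-1+\sum_j\rho(I_j)$ scalar equations. Since $s_j\in I_j\cap I_{\pi(j)}$, the dimension formula for a sum of two subspaces, applied at any one point of $\Theta$, gives

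$$\rho(I_1\cup\cdots\cup I_j)\le\rho(I_1\cup\cdots\cup I_{j-1})+\rho(I_j)-m_{s_j}.$$

Add these inequalities for $j=2,\ldots,k$. Every step belongs to some $I_j$, so space filling yields $d\le\sum_j\rho(I_j)-\sum_{j\ge2}m_{s_j}$. Consequently

$$\nu\ge\dim Z+k-1. \tag{4·7}$$

Constant rank also allows us to cover $Z$ by countably many open pieces on which the spaces $V_j$ have continuously differentiable bases. On each piece, (3·4) takes the form

$$F(z,u)=\sum_{i=1}^nf(z,y_i)+\tilde f(z,w)=0,$$

where $F$ is continuously differentiable and takes values in $R^\nu$.

(iii) *For almost all data, $\partial F/\partial u$ has rank $\nu$ at every path.* Suppose that $z$ is the vertex vector of a path with the given pattern, and that the rank at $(z,u)$ is less than $\nu$. Then, for some nonzero $\omega\in R^\nu$, the function $\psi(y)=\omega^{\mathrm T}f(z,y)$ has zero gradient at each of $y_1,\ldots,y_n$.

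This function has the form (3·6), so it is not constant. It is analytic and $\mathcal Y$ is connected, so at each $y_i$ it has a nonzero derivative of some least positive order, which is at least two. There are therefore multi-indices $\mu_1,\ldots,\mu_n$ such that

$$\partial_y^{\mu_i}\{\omega^{\mathrm T}f(z,y_i)\}=0,\qquad\nabla_y\partial_y^{\mu_i}\{\omega^{\mathrm T}f(z,y_i)\}\ne0\qquad(i=1,\ldots,n). \tag{4·8}$$

For fixed multi-indices, regard the equalities in (4·8) as $n$ equations in the unknown $(z,\omega)$. The $i$th equation involves the data only through $y_i$, so the inequalities in (4·8) say that the solution is regular. The number of unknowns is

$$\dim Z+\nu\le kd+(k-1+kd)<(S+1)(2d+1)\le n .$$

By Lemma 1(a), such solutions exist only for a null set of data. Taking the union over the countably many multi-indices, pieces and patterns proves the claim.

(iv) *Conclusion.* By (iii), (4·7) and Lemma 1(a), for almost all data there is no tied path with $k\ge2$.

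For $k=1$ we have $Z=\Theta$ and $V_1=R^d$, so by (3·1) we may take $F=\nabla L$. By (iii) and Lemma 1(b), for almost all data every stationary point has a nonsingular Hessian, and is therefore isolated.

Fix data with both properties, and take a confined sequence. By (i), every limit of its iterations is a tied path with one vertex. Hence $\theta^{(t+1)}-\theta^{(t)}\to0$, and every limit point is stationary. The limit points of a bounded sequence whose increments tend to zero form a connected set (Ostrowski, 1966, Ch. 28). Since these points are isolated, there is only one. □

To apply Theorem 2 to Example 3, fix the censoring pattern. Take the uncensored pairs $(x,y)\in R^m\times(-\infty,c)$ as the cases, and the covariates of the censored observations as $w$. Up to a constant,

$$q=\tfrac12\log\tau-\tfrac12\tau(y-e^{x^{\mathrm T}\beta})^2 .$$

Put the step for $\tau$ in $\mathcal S_0$. The vertices of a path then share one value of $\tau$ and have distinct regression vectors $\beta_{(1)},\ldots,\beta_{(k)}$. Only one of the spaces $V_j$ contains vectors with a nonzero $\tau$-component.

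Suppose that (3·6) is constant. Its coefficient of $y^2$ shows that this one $\tau$-component vanishes. Its coefficient of $y$ then gives

$$\sum_{j=1}^k(\lambda_j+\xi_j^{\mathrm T}x)\exp(x^{\mathrm T}\beta_{(j)})=0\quad\text{for all }x,\qquad\lambda_1=-\sum_{j\ge2}\lambda_j .$$

Distinct exponentials are linearly independent over the polynomials, so all the $\lambda_j$ and $\xi_j$ vanish. The cases therefore separate paths.

Here $d=S=m+1$. Hence, with probability one, if at least $(m+2)(2m+3)$ observations are uncensored, every confined ECM sequence converges to a stationary point.

## 5. DISCUSSION

Theorem 1 also holds, with the same constants, for multi-cycle ECM, in which an E-step precedes each CM-step. In (4·3), the second argument of $Q$ becomes the point at which the step starts, and this is still determined by $\alpha,\beta,\gamma$. In part (ii), apply the argument for $H$ to the single step from $x_{s-1}$ to $x_s$. This gives $|\partial_kL(x_s)|\le2M\eta$, while part (i) and (3·1) give $|\partial_kL(x'_{s-1})|\le M\eta$. The two long moves follow from the Lipschitz bound for $\nabla L$, and the rest of the proof is unchanged.

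The bound (4·1) counts iterations and says nothing about the cost of solving a multimodal CM-step. We have proved it only for partitions, and we do not claim that its exponents are the best possible. Example 1 shows that the linear terms of $p$ would not suffice. The cubic terms make the conditional curvature vary between two successive visits to a coordinate. We do not know whether a random normal prior alone gives a polynomial bound.

Theorem 2 needs no prior, but it gives no iteration count and does not apply to purely discrete data. Example 2 satisfies all its hypotheses except separation, so that hypothesis cannot be deleted. We make no such claim for constant rank.

Finally, both theorems concern stationary points, which need not be local maxima. The cycles of Powell (1973) still exist, but under our hypotheses their effect is limited: in Theorem 1 the algorithm can spend only polynomially many iterations with a large score, and in Theorem 2 cycles occur with probability zero.

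## REFERENCES

ANGEL, O., BUBECK, S., PERES, Y. & WEI, F. (2017). Local max-cut in smoothed polynomial time. In *Proc. 49th ACM Symp. Theory of Computing*, pp. 429–37.

BOODAGHIANS, S., KULKARNI, R. & MEHTA, R. (2020). Smoothed efficient algorithms and reductions for network coordination games. In *Proc. 11th Innovations in Theoretical Computer Science Conf.* arXiv:1809.02280.

CHEN, B., HE, S., LI, Z. & ZHANG, S. (2012). Maximum block improvement and polynomial optimization. *SIAM J. Optim.* **22**, 87–107.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–33.

CORTILD, D. & CARTIS, C. (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

DEMPSTER, A. P., LAIRD, N. M. & RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B **39**, 1–38.

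ETSCHEID, M. & RÖGLIN, H. (2017). Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms* **13**, article 25.

GRIPPO, L. & SCIANDRONE, M. (2000). On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Oper. Res. Lett.* **26**, 127–36.

HIRSCH, M. W. (1976). *Differential Topology.* New York: Springer.

LYU, H. (2020). Convergence and complexity of block coordinate descent with diminishing radius for nonconvex optimization. arXiv:2012.03503.

MENG, X. L. & RUBIN, D. B. (1993). Maximum likelihood estimation via the ECM algorithm: A general framework. *Biometrika* **80**, 267–78.

NOLL, D. (n.d.). Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

OSTROWSKI, A. M. (1966). *Solution of Equations and Systems of Equations*, 2nd ed. New York: Academic Press.

POWELL, M. J. D. (1973). On search directions for minimization algorithms. *Math. Program.* **4**, 193–201.

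RAZAVIYAYN, M., HONG, M. & LUO, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.* **23**, 1126–53.

SONTAG, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553–83.

SPIELMAN, D. A. & TENG, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. Assoc. Comput. Mach.* **51**, 385–463.

TSENG, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* **109**, 475–94.

VAIDA, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15**, 831–40.

WRIGHT, S. J. (2015). Coordinate descent algorithms. *Math. Program.* **151**, 3–34.

WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11**, 95–103.

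XU, Y. & YIN, W. (2013). A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.* **6**, 1758–89.
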